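\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\f}{\bm{f}}
\newcommand{\F}{\bm{F}}

\begin{document}

\title{Weak Reach-avoid Verification by One Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Lyapunov density can certify that almost every trajectory from an initial set arrives at a target set without leaving a safe set. Xue gave two such certificates, one with a single density and one with a pair. Each was proved by combining an invariance argument with a long-time estimate based on Liouville's theorem. This paper gives one short proof of both, in the original setting of a locally Lipschitz ordinary differential equation with a bounded open safe set and a compact target. Firstly, we integrate the divergence inequality by parts against a function of the distance to the states where the certificate could fail. This settles safety and reachability together, and uses neither Liouville's theorem nor differentiability of the flow. Then, an explicit formula merges a pair of densities into one. Finally, two examples illustrate the hypotheses.
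\end{abstract}

\section{Introduction}
A reach-avoid property requires a system to arrive at a target set in finite time and to remain safe on the way. Verifying it means establishing this for a whole set of initial states, preferably without solving the differential equation.

Barrier-type functions \cite{PR,XZ} do so for every initial state. They cannot exist if even one initial state fails, for example an unstable equilibrium. Lyapunov densities tolerate such states: they certify the \emph{weak} reach-avoid property, in which a set of initial states of measure zero may be discarded. Prajna and Rantzer \cite{PR} gave a density condition for this property. Xue \cite[Theorems 1 and 2]{Xue} relaxed it in two ways, using one density and two densities respectively.

In this paper we give a simpler proof of Xue's two theorems. Each original proof has two parts. A Gr\"onwall estimate shows that the density stays positive along a trajectory until the target is hit. Liouville's theorem then transports the set of trapped states along the flow, and the growth of its mass as $t\to\infty$ shows that the set is null. We transport no set. Cut the density off at zero, and call the result $\sigma$. The vector field $\sigma\f$ never points out of the set $Z$ of states that fail to reach the target within $\{\sigma>0\}$. One integration by parts turns this into $\int_Z\dv(\sigma\f)\le0$, which forces $Z\cap\{\sigma>0\}$ to be null.

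The paper makes two contributions, both for a locally Lipschitz vector field, a bounded open safe set and a compact target.
\begin{enumerate}
\item We prove the weak reach-avoid property from a single condition on a nonnegative Lipschitz density (Theorem~\ref{main}). The proof needs no Jacobian, no change of variables, no long-time estimate and no separate safety argument. It applies directly to Lipschitz vector fields, whereas the form of Liouville's theorem used in \cite{Xue} assumes a $\mathcal{C}^1$ field.
\item We obtain both theorems of \cite{Xue} from this condition by substitution. In particular, the two-density theorem needs no dynamical argument of its own.
\end{enumerate}

\subsection*{Related Work}
We mention only the work nearest to our argument. Rantzer \cite{Ran} introduced densities for almost global stability, together with the version of Liouville's theorem on which \cite{PR,Xue} rely. Reach-avoid certificates for switched systems appear in \cite{KKW}. Operator-theoretic treatments of almost global stability are given in \cite{KWL,LW}. In continuous time they assume a $\mathcal{C}^1$ field, and use Liouville's theorem or the Jacobian of the flow. We know of no earlier simplification of the proofs in \cite{Xue}.

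Our ingredients have classical sources. Integrating a weighted divergence over an invariant region is the idea of the Bendixson--Dulac criterion; see \cite[Proposition 5]{Fur} for a recent instance, derived from the transport identity. Flux through the boundary of a reachable set is used for controllability in \cite{BIN}. The tangency hypothesis of Lemma~\ref{flux} is Nagumo's \cite{Nag}, and the nearest-point estimate in its proof comes from the theory of flow-invariant sets \cite{Bon,Bre,Red}. For $\mathcal{C}^1$ fields that lemma also follows from the theorems of Nagumo and Liouville, so we do not claim the inequality as new. Combining two densities through a function that is homogeneous of degree one is the device behind general relative entropy \cite{MMP}. Our contribution is the proof of the reach-avoid theorems assembled from these ideas.

\section{Preliminaries}
We write $\nabla$ for the gradient, $\dv$ for the divergence and $|\cdot|$ for the Euclidean norm. The terms ``null'' and ``almost everywhere'' (a.e.) refer to Lebesgue measure. For an open set $\X$, the class $\mathcal{C}^1(\overline{\X})$ consists of the continuous functions on $\overline{\X}$ whose gradient exists in $\X$ and extends continuously to $\overline{\X}$.

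Besides dominated convergence, we use three textbook facts.
\begin{itemize}
\item[(a)] A locally Lipschitz function on $\Rn$ is differentiable a.e. (Rademacher's theorem \cite{EG}).
\item[(b)] A compactly supported Lipschitz field $\bm{V}$ satisfies $\int_{\Rn}\dv\bm{V}\,d\x=0$. This is the fundamental theorem of calculus on lines parallel to the axes.
\item[(c)] Solutions of a locally Lipschitz differential equation are unique. If one exists on $[0,T]$, then so do those with nearby initial states, and they are uniformly close to it on $[0,T]$ \cite[Chapter V]{Har}.
\end{itemize}

\subsection{Problem Statement}
Throughout, $\f:\Rn\to\Rn$ is locally Lipschitz, and $\bm{\phi}_{\x_0}(t)$ is the maximal solution of
\begin{equation}\label{sys}
\dot{\x}=\f(\x),\qquad \x(0)=\x_0 .
\end{equation}
The safe set $\X\subseteq\Rn$ is bounded and open. It contains the initial set $\X_0$ and the compact target set $\X_r$. We abbreviate
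\[
\K=\overline{\X\setminus\X_r},\qquad\text{so that}\qquad \X\setminus\K\subseteq\X_r .
\]

\begin{definition}[Weak Reach-avoid Property]
System \eqref{sys} has the weak reach-avoid property if almost every $\x_0\in\X_0$ admits a time $T>0$ with
\begin{equation}\label{ra}
\bm{\phi}_{\x_0}([0,T])\subseteq\X\quad\text{and}\quad\bm{\phi}_{\x_0}(T)\in\X_r .
\end{equation}
\end{definition}

\subsection{Conditions for Reach-avoid Verification}
The two results to be proved are the following. By (a), the expression $\dv(\rho\f)=\nabla\rho\cdot\f+\rho\dv\f$ is defined a.e., and we shall need the inequalities involving it only a.e.

\begin{proposition}[Theorem 1, \cite{Xue}]\label{one}
Let $\lambda>0$ be a continuous function on $\K$, and let $\rho\in\mathcal{C}^1(\overline{\X})$ satisfy
\begin{equation}\label{c1}
\begin{cases}
\rho>0 & \text{on }\X_0,\\
\dv(\rho\f)\ge\lambda\rho & \text{on }\K,\\
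\rho\le0 & \text{on }\partial\X .
\end{cases}
\end{equation}
Then \eqref{sys} has the weak reach-avoid property.
\end{proposition}

\begin{proposition}[Theorem 2, \cite{Xue}]\label{two}
Let $\lambda\ge0$ be a continuous function on $\K$, and let $\rho_1,\rho_2\in\mathcal{C}^1(\overline{\X})$ satisfy
\begin{equation}\label{c2}
\begin{cases}
\rho_1>0 & \text{on }\X_0,\\
\dv(\rho_1\f)\ge\lambda\rho_1 & \text{on }\K,\\
\dv(\rho_2\f)\ge\rho_1 & \text{on }\K,\\
\rho_1\le0 & \text{on }\partial\X .
\end{cases}
\end{equation}
Then \eqref{sys} has the weak reach-avoid property.
\end{proposition}

\section{Reach-avoid Verification}
This section first proves one condition for the weak reach-avoid property, and then specializes it to Propositions~\ref{one} and~\ref{two}.

\subsection{Weak Reach-avoid Verification}
We start with the integration by parts. It shows that a field which never points out of a closed set has nonpositive total divergence there, however irregular the set may be.

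\begin{lemma}\label{flux}
Let $\F:\Rn\to\Rn$ be Lipschitz with compact support, and let $Z\subseteq\Rn$ be closed and nonempty. Suppose that $\dist(\z+t\F(\z),Z)=o(t)$ as $t\downarrow0$, for each $\z\in Z$. Then $\int_Z\dv\F\,d\x\le0$.
\end{lemma}
\begin{proof}
Let $L$ be a Lipschitz constant of $\F$, and let $u=\dist(\cdot,Z)$, which is $1$-Lipschitz. Take a point $\x$ at which $u$ is differentiable, and a point $\z\in Z$ nearest to $\x$. As $t\downarrow0$,
\[
u(\x+t\F(\z))\le|\x-\z|+u(\z+t\F(\z))=u(\x)+o(t).
\]
Hence $\nabla u(\x)\cdot\F(\z)\le0$, and therefore
\[
\nabla u(\x)\cdot\F(\x)\le|\F(\x)-\F(\z)|\le L\,u(\x).
\]
By (a) this holds a.e. Applying (b) to $e^{-ku}\F$ with $k>0$ gives
\begin{align*}
\int_{\Rn}e^{-ku}\dv\F\,d\x&=\int_{\Rn}ke^{-ku}\,\nabla u\cdot\F\,d\x\\
&\le L\int_{\supp\F}ku\,e^{-ku}\,d\x .
\end{align*}
Let $k\to\infty$. The functions $e^{-ku}$ and $ku\,e^{-ku}$ lie in $[0,1]$ and tend pointwise to the indicator of $Z$ and to $0$, respectively. Dominated convergence finishes the proof.
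\end{proof}

\begin{theorem}\label{main}
Consider system \eqref{sys} with the sets $\X$, $\X_0$ and $\X_r$. Let $\sigma:\Rn\to[0,\infty)$ be Lipschitz, and put $\R=\{\x\mid\sigma(\x)>0\}$. If
\begin{equation}\label{c0}
\begin{cases}
\X_0\subseteq\R\subseteq\X,\\
\dv(\sigma\f)>0\quad\text{a.e. on }\R\cap\K,
\end{cases}
\end{equation}
then \eqref{sys} has the weak reach-avoid property.
\end{theorem}
\begin{proof}
Let $G$ be the set of states $\x$ for which some $T>0$ satisfies
\[
\bm{\phi}_{\x}([0,T])\subseteq\R\quad\text{and}\quad\bm{\phi}_{\x}(T)\notin\K .
\]
Every state in $G$ satisfies \eqref{ra}. Since $\R$ is open and $\K$ is closed, $G$ contains $\R\setminus\K$, and $G$ is open by (c).

We apply Lemma~\ref{flux} to $Z=\Rn\setminus G$ and $\F=\sigma\f$. This field is Lipschitz with compact support because $\R$ is bounded. Let $\z\in Z$. If $\sigma(\z)=0$, then $\F(\z)=0$ and the tangency hypothesis is trivial. If $\sigma(\z)>0$, the trajectory from $\z$ stays in $\R$ for a short time. During that time it cannot visit $G$, for otherwise $\z\in G$. Thus, for small $t>0$, the set $Z$ contains the point
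\[
\bm{\phi}_{\z}(\sigma(\z)t)=\z+t\F(\z)+o(t).
\]
The lemma now gives $\int_Z\dv\F\,d\x\le0$.

Every point outside $\R$ is a zero, and so a minimum, of $\sigma$. Hence $\dv\F=\nabla\sigma\cdot\f+\sigma\dv\f=0$ a.e. outside $\R$. On $Z\cap\R$, which lies in $\R\cap\K$, we have $\dv\F>0$ a.e. Therefore $Z\cap\R$ is null, and so is its subset $\X_0\setminus G$.
\end{proof}

The set $Z\cap\R$ includes both the states that are trapped forever and those that leave $\R$ too early. No distinction between them is needed, because $\sigma\f$ vanishes on $\partial\R$. This is why safety requires no argument of its own.

\subsection{Reduction of the Two Conditions}
It remains to choose $\sigma$. In both cases we define it on an open set $\R$ and extend it by zero. If it is $\mathcal{C}^1$ with bounded gradient in $\R$ and tends to $0$ at $\partial\R$, the extension is Lipschitz. Indeed, on a segment contained in $\R$ the mean value theorem applies directly. On any other segment, apply it from each endpoint in $\R$ to the nearest point of the segment outside $\R$.

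\medskip
\noindent\emph{Proof of Proposition~\ref{one}:}
Let $\R=\{\x\in\X\mid\rho(\x)>0\}$ and $\sigma=\rho$ on $\R$. Since $\rho\le0$ on $\partial\X$, we have $\rho=0$ on $\partial\R$, so $\sigma$ is Lipschitz. Moreover $\X_0\subseteq\R$, and $\dv(\sigma\f)\ge\lambda\rho>0$ a.e. on $\R\cap\K$. Theorem~\ref{main} applies.\hfill$\blacksquare$

\medskip
\noindent\emph{Proof of Proposition~\ref{two}:}
Let $\R=\{\x\in\X\mid\rho_1(\x)>0\}$. As before, $\X_0\subseteq\R$ and $\rho_1=0$ on $\partial\R$. On $\R$ define
\[
\sigma=2\rho_1+\frac{\rho_1\rho_2}{r},\qquad r=\sqrt{\rho_1^2+\rho_2^2}.
\]
Direct calculation gives
\begin{equation}\label{euler}
\sigma=a\rho_1+b\rho_2,\qquad\nabla\sigma=a\nabla\rho_1+b\nabla\rho_2,
\end{equation}
where $a=2+(\rho_2/r)^3\in[1,3]$ and $b=(\rho_1/r)^3\in(0,1]$. Thus $\nabla\sigma$ is bounded. Also $\rho_1\le\sigma\le3\rho_1$, so $\sigma$ is positive on $\R$ and its extension is Lipschitz. By \eqref{euler} and \eqref{c2}, a.e. on $\R\cap\K$,
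\[
\dv(\sigma\f)=a\dv(\rho_1\f)+b\dv(\rho_2\f)\ge b\rho_1>0 .
\]
Theorem~\ref{main} applies.\hfill$\blacksquare$

\medskip
Neither proof uses the continuity of $\lambda$. The first also covers the Prajna--Rantzer condition as recalled in \cite[Proposition 3]{Xue}, in which $\dv(\rho\f)>0$ on $\K$.

\begin{remark}
The proofs in \cite{Xue} yield a fact that is not part of the theorem statements: \emph{no} trajectory leaves $\R$ before it meets $\X_r$. We did not need this, but Xue's argument for it remains available for Lipschitz $\f$. Write $\rho$ for $\rho_1$ in the case of \eqref{c2}, and let $C$ bound $|\dv\f|$ a.e. on $\X$. Then $\nabla\rho\cdot\f\ge-C\rho$ holds a.e. on the open set $\R\setminus\X_r$, and hence everywhere on it by continuity. So $e^{Ct}\rho(\bm{\phi}_{\x_0}(t))$ is nondecreasing while the trajectory is in that set, and cannot fall to $0$.
\end{remark}

\section{Examples}
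The first example has a nondifferentiable flow and a nonempty exceptional set.

\begin{example}
In $\mathbb{R}^2$, consider
\[
\dot{x}_i=2x_i+|x_i|,\qquad i=1,2,
\]
with $\X=\{|\x|<3\}$, $\X_r=\{1\le|\x|\le2\}$ and $\X_0=\{|\x|<1\}$. The flow multiplies positive coordinates by $e^{3t}$ and negative ones by $e^{t}$, so for $t>0$ it is not differentiable on the axes. Take
\[
\sigma(\x)=\min\{1,\max\{0,2-|\x|\}\}.
\]
Then $\R=\{|\x|<2\}$ and $\R\cap\K=\{|\x|\le1\}$. On the latter set $\dv(\sigma\f)=\dv\f\ge2$ a.e., so Theorem~\ref{main} gives the weak reach-avoid property. The origin is an equilibrium in $\X_0$, so ``almost every'' cannot be replaced by ``every''.
\end{example}

The second example concerns the hypothesis $\lambda\ge0$ of Proposition~\ref{two}. It is stated without proof in \cite[Remark 1]{Xue} that $\lambda$ may take negative values if the third inequality in \eqref{c2} is made strict. That extension does not hold.

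\begin{example}
Consider $\dot{x}=f(x)=-x$ with $\X=(-1,1)$, $\X_r=[\frac12,\frac34]$ and $\X_0=(-\frac12,0)$. Take $\rho_1=1-x^2$, $\rho_2=-2$ and $\lambda=-1$. Then $\rho_1>0$ on $\X_0$, $\rho_1=0$ on $\partial\X$, and
\[
(\rho_1f)'=3x^2-1\ge\lambda\rho_1,\qquad(\rho_2f)'=2>\rho_1 .
\]
However, every trajectory from $\X_0$ stays negative and never meets $\X_r$.
\end{example}

\section{Conclusion}
For locally Lipschitz systems with a bounded open safe set and a compact target, we derived both weak reach-avoid theorems of \cite{Xue} from one integration by parts. Cutting the density off at zero removes the separate safety argument, the distance function replaces Liouville's theorem, and a homogeneous combination removes the second density. The corollaries of \cite{Xue} on verification for \emph{all} initial states rest on separate pointwise arguments and were not treated here.

Our proof uses the dynamics only through the openness of $G$ and a tangency condition on its complement. It would be interesting to know whether it extends to switched systems.

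\end{document}
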